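# HOW MANY COLUMNS PROVE THAT A MATRIX CANNOT BE RESCALED POSITIVE DEFINITE?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu's algorithm proves that a real matrix $M$ has no positive definite rescaling $DM$ by collecting columns until a linear program becomes unbounded. We ask how many columns are needed when they are chosen as well as possible. Let $c(G)$ be the worst case over matrices whose off-diagonal entries are supported on an undirected graph $G$. For order $n$ the maximum is $\tau(n)=\lfloor(\sqrt{8n+1}-1)/2\rfloor$. It is attained by a planar graph and by every $\tau(n)$-connected graph. The number $c(G)$ is minor monotone, and it is bounded on a class of graphs exactly when the treewidth is bounded. If $G$ has a cycle, its value after subdividing every edge twice is the Gram dimension of $G$. We also find all graphs for which two columns suffice. There are two excluded minors, and one is the hexagon.

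## 1. Introduction

Suppose that no positive diagonal matrix $D$ makes $DM$ positive definite. How many test vectors are needed to prove this? How does the answer depend on the zeros of $M$? These questions come from the algorithm of Hu [8], which adjoins one column to a linear program for each test vector and reports failure when the program becomes unbounded. The least possible number of columns, $c(M)$, limits every rule for choosing them. It is also the least rank of a certificate in the theorem of Barker, Berman and Plemmons [1].

One column is enough exactly when $M$ is not a P-matrix (Fiedler and Pták [7]). Berman and Hershkowitz [3] proved that a P-matrix whose graph is a forest can be rescaled, so one column is always enough on forests. Troeng [13], working with structured singular values, showed in effect that two columns are enough for $n\le5$ but not for $n=6$. General upper bounds follow from the rank reduction of Barvinok [2] and Pataki [11], and from the Gram dimension of Laurent and Varvitsiotis [9]. Related graph parameters were studied by Colin de Verdière [5] and by E.-Nagy, Laurent and Varvitsiotis [6]. Those parameters concern symmetric matrices, whereas a symmetric $M$ never needs more than one column. We know of no earlier lower bound on $c(M)$ that grows with $n$, or of a classification of patterns beyond the one-column case.

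Our main results are lower bounds, which show that the general upper bounds are attained. In particular, every $r$-connected graph with at least $r(r+1)/2$ vertices carries a matrix that needs $r$ columns. Section 2 fixes the notation. Section 3 gives the upper bounds and minor monotonicity, and Section 4 gives the lower bounds. Section 5 determines when two columns suffice and contains examples.

## 2. Notation and Preliminaries

Matrices are real unless stated otherwise. $M$ *can be rescaled* if there is a positive diagonal $D$ with $u^TDMu>0$ for all $u\ne0$. For symmetric matrices, $X\succeq0$ and $X\succ0$ mean positive semidefinite and positive definite.

Superscripts label vectors, and $e^i$ is the $i$-th unit vector. $J$ is the all-ones matrix, and $D(u)$ is the diagonal matrix with diagonal $u$.

A *certificate* for $M$ is a nonzero $X\succeq0$ with $\operatorname{diag}(MX)\le0$. Equivalently, a certificate of rank at most $k$ is a system of vectors $x^1,\dots,x^n\in R^k$, not all zero, with

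$$h_i:=\sum_j m_{ij}\langle x^i,x^j\rangle\le0\qquad(i=1,\dots,n).\tag{1}$$

If $M$ has a certificate, $c(M)$ is the least rank of one.

Graphs are simple and undirected. $M$ *fits* $G$ if $m_{ij}=0$ whenever $i\ne j$ are nonadjacent. The *column number* $c(G)$ is the maximum of $c(M)$ over all $M$ that fit $G$ and cannot be rescaled.

$\tau(n)$ is the largest $r$ with $r(r+1)/2\le n$, and $\operatorname{tw}(G)$ is the treewidth of $G$.

The *Gram dimension* $\operatorname{gd}(G)$ is the least $k$ such that every $X\succeq0$ agrees, on the diagonal and on the edges of $G$, with some $X'\succeq0$ of rank at most $k$.

A *flow* assigns numbers $f_{ij}=-f_{ji}$ to the edges. It is a *circulation* if $\sum_jf_{ij}=0$ for all $i$. It is a *gradient* if $f_{ij}=\varphi_i-\varphi_j$ for some $\varphi$. The circulations and the gradients are orthogonal complements.

**Fact 1.** $M$ cannot be rescaled if and only if it has a certificate ([1]; compare [8, Lemma 2]).

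**Fact 2.** For each $k$, the matrices having a certificate of rank at most $k$ form a closed set. (Normalize the trace and use compactness.)

**Fact 3.** The Gram dimension is minor monotone, $\operatorname{gd}(K_n)=n$, and $\operatorname{gd}(G)\le\operatorname{tw}(G)+1$. The Gram dimension of a clique sum is the larger of those of its two summands [9].

**Fact 4.** If $G$ is $r$-connected and has $n$ vertices, its vertices can be assigned vectors in $R^{n-r}$ so that nonadjacent vertices get orthogonal vectors and any $n-r$ of the vectors are independent (Lovász, Saks and Schrijver [10]).

**Fact 5.** A graph with no $g\times g$ grid minor has treewidth $O(g^9\operatorname{polylog}g)$ [4]. If it is planar, its treewidth is at most $6g-5$ [12].

**Remark 1.** If some $m_{ii}\le0$, then $c(M)=1$. Otherwise Hu's program starts with the columns $m_{ii}e^i$ and adjoins columns $D(u^j)Mu^j$, $j=1,\dots,k$. It maximizes the sum of the weights in a nonnegative combination of columns equal to the all-ones vector. It is therefore unbounded exactly when

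$$\sum_j y_jD(u^j)Mu^j\le0\quad\text{for some }0\ne y\ge0.$$

This says that $\sum_jy_ju^j(u^j)^T$ is a certificate. So $c(M)$ is the least number of adjoined columns that can make the program unbounded.

## 3. The Column Number and its Upper Bounds

We begin with three upper bounds. The first uses the argument of [2] and [11].

**Theorem 1.** Let $G$ have $n$ vertices. Then:

(1) $c(G)\le\tau(n)$;

(2) $c(G)\le\operatorname{gd}(G)\le\operatorname{tw}(G)+1$;

(3) $c(G)\le|C|$ for every nonempty vertex set $C$ that meets all edges.

**Proof.** (1) Let $PP^T$ be a certificate of least rank $r$, where $P$ has $r$ columns. Suppose that $r(r+1)/2>n$. Consider the linear map $T(Y)=\operatorname{diag}(MPYP^T)$ from symmetric $r\times r$ matrices to $R^n$.

There are $Y_0\succ0$ with $T(Y_0)\le0$ and $Y\in\ker T$ that is not a multiple of $Y_0$. Indeed, if $T$ is not onto, its kernel has dimension at least two and we take $Y_0=I$. If $T$ is onto, we perturb $I$ to get $T(Y_0)<0$ and take any nonzero $Y\in\ker T$. The line $Y_0+tY$ avoids the origin and meets the boundary of the semidefinite cone. This gives a certificate of smaller rank, a contradiction.

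(2) The numbers $h_i$ and the trace of $X$ involve only diagonal and edge entries of $X$. Now use Fact 3.

(3) We may assume that all $m_{ii}>0$. Project the vectors of a certificate onto the span of $\{x^j:j\in C\}$. Inner products on edges do not change and lengths do not increase, so the inequalities $h_i\le0$ persist. Some $x^j$ with $j\in C$ is nonzero, since otherwise these inequalities force all the vectors to vanish. □

**Lemma 1.** If every block $B$ of $G$ has $c(B)\le k$, then $c(G)\le k$.

**Proof.** A certificate for a principal submatrix extends by zeros to a certificate for $M$. This settles disjoint unions. By induction it remains to treat $G=G_1\cup G_2$, where $G_1,G_2$ share one vertex $v$ and $c(G_1),c(G_2)\le k$.

Take a certificate for $M$. If $x^v=0$, its restriction to one of the $G_a$ is a certificate for the corresponding principal submatrix, and we are done. Otherwise normalize $\|x^v\|=1$ and put

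$$s_a=\sum_{j\in G_a,\ j\ne v}m_{vj}\langle x^v,x^j\rangle\qquad(a=1,2).$$

Then $m_{vv}+s_1+s_2\le0$. Let $M_a$ be the principal submatrix on $G_a$ with its $(v,v)$ entry changed to $-s_a$. The restricted vectors are a certificate for $M_a$. Hence $M_a$ has a certificate in $R^k$.

If one of these two certificates vanishes at $v$, extend it by zeros. Otherwise scale and rotate them so that they have the same unit vector at $v$, and join them. The new values of $s_1,s_2$ are at most the old ones, so (1) holds at $v$. It holds at the other vertices by construction. □

The next proof replaces a contracted edge by a very stiff spring, a device familiar from Colin de Verdière's parameters [5].

**Theorem 2.** If $H$ is a minor of $G$, then $c(H)\le c(G)$.

**Proof.** Edge deletion is immediate. Vertex deletion follows from $c(M\oplus[1])=c(M)$. So let $H$ arise by contracting an edge $ab$ to a vertex $v$.

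Let $M$ fit $H$ with $c(M)=c(H)=k+1$, and take a certificate $(x^i)$. Replace $M$ by $M-\varepsilon I$. By Fact 2, for small $\varepsilon>0$ there is still no certificate of rank at most $k$. Now $h_i<0$ whenever $x^i\ne0$.

Form $M'$ fitting $G$ as follows. Move $m_{vv}$ to position $(a,a)$. Move each pair $m_{vj},m_{jv}$ to an edge $aj$ or $bj$ of $G$. Keep the entries not involving $v$, and put zeros elsewhere. Let

$$M_t=M'+t(e^a-e^b)(e^a-e^b)^T.$$

First, $M_t$ has a certificate for large $t$. If $x^v=0$, take $x^a=x^b=0$. Otherwise take $x^a=(1+\alpha/t)x^v$ and $x^b=x^v$. As $t\to\infty$, the left sides of (1) at $a$ and $b$ tend to $h'+\alpha\|x^v\|^2$ and $h''-\alpha\|x^v\|^2$, where $h'+h''=h_v<0$. Choose $\alpha$ so that both limits are negative. Each of the other inequalities either is strict in the limit or has $x^i=0$.

Second, suppose that $M_t$ has certificates in $R^k$ for arbitrarily large $t$. Normalize them by $\sum_i\|x^i\|^2=1$. Adding all the inequalities shows that $t\|x^a-x^b\|^2$ is bounded. So a subsequence converges to a system with $x^a=x^b$. Add the inequalities at $a$ and $b$, drop the nonnegative term $t\|x^a-x^b\|^2$, and pass to the limit. This gives a certificate for $M$ in $R^k$, a contradiction. Hence $c(M_t)\ge k+1$ for large $t$. □

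## 4. Matrices That Need Many Columns

All our examples come from one construction. The symmetric part of $M$ confines a certificate to a subspace, and the skew-symmetric part imposes conservation of a flow.

**Construction.** Let $S\succeq0$ fit $G$. Let the columns of $P$ be a basis of $\ker S$, and write the rows of $P$ as vectors $p^1,\dots,p^n$. Choose a nonzero $Y_0\succeq0$ with $(p^i)^TY_0p^j\ne0$ on every edge, and choose a circulation $f$. On edges, for symmetric $Y$, put

$$k_{ij}=\frac{f_{ij}}{(p^i)^TY_0p^j},\qquad q_{ij}(Y)=\frac{(p^i)^TYp^j}{(p^i)^TY_0p^j}.$$

Put $k_{ij}=0$ elsewhere, and let $M=S+K$. Finally, let $\mathcal R$ be the space of symmetric $Y$ for which the flow $f_{ij}q_{ij}(Y)$ is a circulation. Note that $Y_0\in\mathcal R$.

**Lemma 2.** The certificates for $M$ are exactly the matrices $PYP^T$ with $Y\in\mathcal R$ and $0\ne Y\succeq0$. In particular, if $Y_0\succ0$ and $\dim\mathcal R=1$, then $c(M)=\dim\ker S$.

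**Proof.** Let $X$ be a certificate. Since $K$ is skew-symmetric, $0\ge\operatorname{tr}(MX)=\operatorname{tr}(SX)\ge0$. Hence $SX=0$ and $\operatorname{diag}(KX)=\operatorname{diag}(MX)=0$. The first condition says that $X=PYP^T$ with $Y\succeq0$. The second says that $\sum_jf_{ij}q_{ij}(Y)=0$ for all $i$. The converse follows from the same equations. □

An *ear sequence* in $G$ starts from one vertex and successively adds paths $Q_1,Q_2,\dots$. The ends of each path are already present and its inner vertices are new. The two ends may coincide, in which case the ear is a cycle.

**Lemma 3.** Suppose that, for some ear sequence, the only $Y$ for which $q(Y)$ is constant along each ear are the multiples of $Y_0$. Then $f$ can be chosen so that $\dim\mathcal R=1$.

**Proof.** Complete $Q_l$ to a cycle in $Q_1\cup\dots\cup Q_l$, and let $f^l$ be a unit circulation around that cycle. Take $f=\sum_l\varepsilon^lf^l$. An inner vertex of $Q_l$ lies on none of the earlier cycles. Divide its conservation equation by $\varepsilon^l$ and let $\varepsilon\to0$. The limiting equation says that $q(Y)$ agrees on the two edges of $Q_l$ at this vertex. The limiting system has a one-dimensional solution space, and rank cannot decrease under a small perturbation. □

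The triangular grid $T_r$ has the vertices $[a,b]$, $1\le a\le b\le r$. It is the union of the triangles $\{[a,b],[a,b-1],[a+1,b]\}$, $a<b$. It is planar, has maximum degree at most six, and has $r(r+1)/2$ vertices. This graph, with one linear relation on each triangle, is also used in [5] and [6].

**Theorem 3.** $c(T_r)=r$. Consequently the maximum of $c(M)$ over matrices of order $n$ is $\tau(n)$, and it is attained by a matrix that fits a planar graph.

**Proof.** The upper bound is Theorem 1(1). For the lower bound let $r\ge2$ and

$$S=\sum_{a<b}z^{ab}(z^{ab})^T,\qquad z^{ab}=e^{[a,b]}-e^{[a,b-1]}-e^{[a+1,b]}.$$

The kernel has dimension $r$, and we may take

$$p^{[a,a]}=e^a,\qquad p^{[a,b]}=p^{[a,b-1]}+p^{[a+1,b]}.$$

Thus $p^{[a,b]}$ is a row of binomial coefficients in positions $a,\dots,b$. Let $Y_0=J+\operatorname{diag}(1,\dots,r)\succ0$. All products $(p^i)^TY_0p^j$ are positive.

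Starting at $[1,1]$, take as ears the triangles on $[a,a],[a,a+1],[a+1,a+1]$ for $a=1,\dots,r-1$. Then take the paths $[a,b-1],[a,b],[a+1,b]$ in order of increasing $b-a\ge2$. Suppose that $q(Y)$ is constant along each ear.

Let $\lambda_a$ be its value on the $a$-th triangle. The three edges of that triangle show that $Y-\lambda_aY_0$ vanishes on the principal submatrix indexed by $a,a+1$. Consecutive submatrices share a diagonal entry, so all $\lambda_a$ have a common value $\lambda$. Hence $E=Y-\lambda Y_0$ has $E_{ab}=0$ for $|a-b|\le1$.

Let $b-a\ge2$, and assume that all entries of $E$ nearer to the diagonal vanish. Put $p=p^{[a,b-1]}$ and $p'=p^{[a+1,b]}$. Then $p^TEp=p'^TEp'=0$ and $p^TEp'=E_{ab}$. The ear through $[a,b]$ gives

$$\frac{E_{ab}}{(p+p')^TY_0p}=\frac{E_{ab}}{(p+p')^TY_0p'}.$$

Since $p'$ is $p$ shifted by one position, the denominators differ by $p'^TY_0p'-p^TY_0p=\|p\|^2>0$. So $E_{ab}=0$, and by induction $E=0$. Lemmas 2 and 3 give $c(T_r)\ge r$. For general $n$, add isolated vertices to $T_{\tau(n)}$. □

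**Corollary 1.** There is an absolute constant $\gamma>0$ such that every graph satisfies

$$\gamma\operatorname{tw}(G)^{1/10}\le c(G)\le\operatorname{tw}(G)+1.$$

If $G$ is planar, then $\operatorname{tw}(G)\le12c(G)+7$.

**Proof.** Represent $[a,b]$ by the adjacent grid points $(a+b,b-a)$ and $(a+b+1,b-a)$. This exhibits $T_r$ as a minor of the $2r\times2r$ grid. By Theorems 2 and 3, $G$ has no grid minor of side $2c(G)+2$. Apply Fact 5 and Theorem 1. □

The second bound of Theorem 1 becomes exact once the edges are subdivided.

**Theorem 4.** Let $G$ contain a cycle, and let $G'$ arise by replacing every edge with a path of at least three edges. Then $c(G')=\operatorname{gd}(G)$. In particular, for every $t\ge2$ some graph of treewidth $t$ has column number $t+1$.

**Proof.** By Fact 3, $\operatorname{gd}(G)\ge3$. Subdividing an edge amounts to taking a clique sum with $K_3$ and deleting an edge. Hence $c(G')\le\operatorname{gd}(G')\le\operatorname{gd}(G)$.

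For the reverse inequality, Fact 3 and Theorem 2 allow us to assume that $G$ is 2-connected and that all the paths have three edges. Choose $Y_0\succeq0$, indexed by the vertices of $G$, whose diagonal and edge entries have no semidefinite completion of rank below $\operatorname{gd}(G)$. By compactness this property survives small perturbations. After adding a small positive multiple of $J$, we may assume that $Y_0$ has no zero entry.

Let $i,k,l,j$ be the path that replaces $ij$. Let $S$ be the sum, over these paths, of

$$(e^i-e^k)(e^i-e^k)^T+(e^j-e^l)(e^j-e^l)^T.$$

We may take $p^i=p^k=e^i$ and $p^j=p^l=e^j$. Since $G'$ has no bridge, it has a real circulation $f$ that vanishes on no edge. If $Y\in\mathcal R$, conservation at $k$ and $l$ gives

$$\frac{Y_{ii}}{(Y_0)_{ii}}=\frac{Y_{ij}}{(Y_0)_{ij}}=\frac{Y_{jj}}{(Y_0)_{jj}}.$$

As $G$ is connected, $Y$ agrees with a single multiple of $Y_0$ on the diagonal and on all edges. If $0\ne Y\succeq0$, the multiple is positive, so $\operatorname{rank}Y\ge\operatorname{gd}(G)$. Lemma 2 now gives $c(G')\ge\operatorname{gd}(G)$. For the last assertion take $G=K_{t+1}$. □

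For an arbitrary highly connected graph we have no explicit vectors or ears. Instead we compute $\dim\mathcal R$ for generic $f$ and $Y_0$.

For an edge set $F$, let $m(F)$ be the number of components of $G-F$. Let $\rho(F)$ be the dimension of the span of the functionals $Y\mapsto(p^i)^TYp^j$, $ij\in F$.

**Lemma 4.** Let $G$ be connected, let $p^1,\dots,p^n\in R^r$ be nonzero, and let $N=r(r+1)/2$. One can choose $Y_0\succ0$ and $f$ so that

$$\dim\mathcal R=N-n+1+\sum_a\bigl(m(F_a)-\rho(F_a)\bigr)\tag{2}$$

for some, possibly empty, family of disjoint nonempty edge sets $F_a$, each with $m(F_a)>\rho(F_a)$.

**Proof.** Let $\mathcal B_F$ be the space of gradients supported in $F$. It has dimension $m(F)-1$. For $b\in\mathcal B_F$ and symmetric $Y$, consider the bilinear form

$$\beta_F(b,Y)=\sum_{ij\in F}f_{ij}b_{ij}q_{ij}(Y).$$

Its coefficients are rational functions of $(f,Y_0)$. So we can choose $f$ and $Y_0\succ0$ such that no denominator vanishes and each of the finitely many forms $\beta_F$ has its greatest possible rank.

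Let $\mathcal L_F$ and $\mathcal R_F$ be the left and right kernels of $\beta_F$. When $F$ is the whole edge set, the right kernel is $\mathcal R$, and we call the left kernel $\mathcal L$. Then

$$\dim\mathcal R=N-(n-1)+\dim\mathcal L.\tag{3}$$

In general, $\mathcal L_F$ consists of the members of $\mathcal L$ supported in $F$.

*Claim.* If $b\in\mathcal L_F$ and $Y\in\mathcal R_F$, then the flow $b'_{ij}=b_{ij}q_{ij}(Y)$ belongs to $\mathcal L_F$.

We use the standard observation that, at a point of maximal rank, every derivative of a family of bilinear forms vanishes on the product of the two kernels. Otherwise, bordering a maximal nonsingular submatrix by $b$ and $Y$ would give larger rank nearby.

Differentiating in $f$ shows that $b'$ is orthogonal to every circulation. So $b'\in\mathcal B_F$. Differentiating in $Y_0$, in an arbitrary direction $Y'$, gives

$$\sum_{ij\in F}f_{ij}b_{ij}q_{ij}(Y)q_{ij}(Y')=0.$$

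This says that $\beta_F(b',Y')=0$, which proves the claim.

Write $\mathcal L$ as a direct sum of as many nonzero subspaces with disjoint supports as possible. Let $F_a$ be their supports. The summands are then the spaces $\mathcal L_{F_a}$.

Let $Y\in\mathcal R_{F_a}$. By the claim, $\mathcal L_{F_a}$ is invariant under multiplication by $q(Y)$. It therefore splits according to the level sets of $q(Y)$ on $F_a$. No further splitting is possible, so $q(Y)$ is constant on $F_a$. Conversely, every $Y$ with this property lies in $\mathcal R_{F_a}$, because $f$ is orthogonal to gradients.

Thus $\beta_{F_a}$ has rank $\rho(F_a)-1$, and

$$0<\dim\mathcal L_{F_a}=m(F_a)-\rho(F_a).$$

Substitution in (3) gives (2). □

**Theorem 5.** If $G$ is $r$-connected and has $n\ge r(r+1)/2$ vertices, then $c(G)\ge r$.

**Proof.** We may assume that $r\ge2$. Let $S$ be the Gram matrix of the vectors in Fact 4. It fits $G$, and its kernel has dimension $r$. A nonzero kernel vector cannot vanish in $r$ positions, so any $r$ of the $p^i$ are independent. Choose $f$ and $Y_0$ by Lemma 4, and write $m_a=m(F_a)$ and $\rho_a=\rho(F_a)$. By Lemma 2 and (2), it suffices to prove

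$$\sum_a(m_a-\rho_a)\le n-N.\tag{4}$$

This is clear if the family is empty, so assume that it is not.

*(a) A lower bound for $\rho$.* Let $v_1,\dots,v_r$ be distinct vertices. Let $d_j(F)$ count the edges of $F$ that meet $v_j$ and avoid $v_1,\dots,v_{j-1}$. Then

$$\rho(F)\ge\sum_{j=1}^r\min\{d_j(F),\,r-j+1\}.\tag{5}$$

To see this, consider the $Y$ that annihilate $p^{v_1},\dots,p^{v_{j-1}}$. The functionals of all edges counted before step $j$ vanish on them. These $Y$ are the symmetric forms on a quotient space of dimension $r-j+1$, in which any $r-j+1$ of the remaining $p^i$ are independent. As $Y$ varies, $Yp^{v_j}$ runs through all linear functionals on the quotient. So step $j$ supplies at least $\min\{d_j(F),r-j+1\}$ new independent functionals.

*(b) Each $m_a$ is at least $r+1$.* We have $m_a>\rho_a\ge1$. Let $C$ be a smallest component of $G-F_a$. At least $\lceil n/2\rceil\ge r$ vertices lie outside $C$. By $r$-connectivity, at least $r$ of them have a neighbor in $C$. Use these as $v_1,\dots,v_r$ in (5). This gives $\rho_a\ge r$, and so $m_a\ge r+1$.

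*(c) The count.* Let $F=\bigcup_aF_a$ and $m=m(F)$. The spaces $\mathcal B_{F_a}$ are independent subspaces of $\mathcal B_F$. Hence

$$\sum_a(m_a-1)\le m-1.\tag{6}$$

In particular $m\ge r+1$. Choose $v_1,\dots,v_{r-1}$ in distinct components $C_1,\dots,C_{r-1}$ of $G-F$.

For each $a$, the graph $G-\{v_1,\dots,v_{r-1}\}$ is connected and, by (b), meets at least two components of $G-F_a$. It therefore contains an edge of $F_a$. Taking an end of this edge as $v_r$ in (5), we get

$$\rho_a-1\ge\sum_{j=1}^{r-1}\min\{d_j(F_a),\,r-j+1\}.$$

Every vertex has degree at least $r$, so

$$\sum_ad_j(F_a)=d_j(F)\ge(r-j+1)-(|C_j|-1).$$

Summing over $a$ therefore gives

$$\sum_a(\rho_a-1)\ge\sum_{j=1}^{r-1}\bigl[(r-j+1)-(|C_j|-1)\bigr]\ge(N-1)-(n-m).$$

Subtracting this from (6) proves (4). □

Theorems 1 and 5 together give the following exact values.

**Corollary 2.** Every $\tau(n)$-connected graph on $n$ vertices has column number $\tau(n)$. For complete bipartite graphs, $c(K_{a,b})=\min\{a,b,\tau(a+b)\}$.

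**Remark 2.** Both hypotheses of Theorem 5 are sharp. Fewer vertices are ruled out by Theorem 1(1), and lower connectivity by $K_{r-1,b}$.

**Remark 3.** The worst case occurs on an open set of matrices. For $n\ge3$, apply Theorem 5 to $K_n$ with $r=\tau(n)$. The certificate $X$ has positive diagonal, so $\operatorname{diag}((M-\varepsilon I)X)<0$. By Fact 2, for small $\varepsilon>0$ every matrix near $M-\varepsilon I$ needs exactly $\tau(n)$ columns. These matrices also satisfy Hu's Condition 1: no nonzero diagonal $D\ge0$ makes their rescaling positive semidefinite.

## 5. Two Columns, and Examples

Theorems 1–3 and Lemma 1 show that $c(G)=1$ exactly for forests, in agreement with [3]. We now settle the next case. Let $\Theta$ be the graph on six vertices formed by the paths $1,3,2$ and $1,4,2$ and $1,5,6,2$.

**Theorem 6.** For a graph $G$, the following are equivalent:

(1) $c(G)\le2$;

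(2) neither the hexagon $C_6$ nor $\Theta$ is a minor of $G$;

(3) every block of $G$ has at most five vertices, or has two vertices that meet all its edges;

(4) a matrix $M$ fitting $G$ can be rescaled if and only if $\det(M[\alpha]+\Delta)\ne0$ for every principal submatrix $M[\alpha]$ and every complex diagonal $\Delta$ with $\operatorname{Re}\Delta\ge0$.

**Proof.** (1) ⇒ (2). Both graphs have perfect matchings: $\{12,34,56\}$ in $C_6$ and $\{13,24,56\}$ in $\Theta$. Let $S$ be the sum of $(e^i-e^j)(e^i-e^j)^T$ over the matching. We may assign the vector $e^a\in R^3$ to both ends of the $a$-th matching edge. Take $Y_0=I+J$.

The six edges of $C_6$ correspond to the six independent entries of $Y$. So $q(Y)$ is constant around the cycle only if $Y$ is a multiple of $Y_0$.

In $\Theta$, the edges of the cycle $1,3,2,6,5,1$ correspond to $Y_{11},Y_{12},Y_{23},Y_{33},Y_{13}$. Those of the ear $1,4,2$ correspond to $Y_{12},Y_{22}$. The same conclusion follows.

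By Lemmas 2 and 3, both graphs have column number at least three. Now apply Theorem 2.

(2) ⇒ (3). Consider a block with at least six vertices, and let $C$ be a longest cycle in it. By (2), $C$ has at most five vertices. Every other vertex of the block is an inner vertex of a path that has distinct ends on $C$ and is otherwise disjoint from $C$. Such a path would lengthen a triangle. If $C$ has five vertices, maximality forces the path to have two edges and nonadjacent ends, which produces $\Theta$.

So $C$ is a four-cycle $1,2,3,4$. By maximality, each outside vertex is adjacent to two opposite vertices of $C$. If $v$ were adjacent to $1,3$ and $w\ne v$ to $2,4$, then $1,v,3,2,w,4$ would be a hexagon. We may therefore assume that all vertices other than $1,3$ are adjacent to both $1$ and $3$. An edge between two of them would give a five-cycle. Hence $\{1,3\}$ meets all edges of the block.

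(3) ⇒ (1). Use Theorem 1, the equality $\tau(5)=2$, and Lemma 1.

(1) ⇔ (4). Identify $R^2$ with $\mathbb C$. A certificate of rank at most two is then a nonzero $z\in\mathbb C^n$ with $\operatorname{Re}\,\bar z_i(Mz)_i\le0$ for all $i$. On the support $\alpha$ of $z$, the choice $\Delta_{ii}=-(Mz)_i/z_i$ has nonnegative real part and makes $M[\alpha]+\Delta$ singular. Conversely, a null vector of such a matrix, extended by zeros, is a certificate. So the determinant condition holds exactly when $M$ has no certificate of rank at most two. Fact 1 completes the proof. □

**Example 1.** The matrix

$$M=\begin{pmatrix}1&-1&0\\1&1&-17\\4&0&1\end{pmatrix}$$

is treated in [8] with three adjoined columns. The vectors $(-1,1,1)^T$ and $(1,3,0)^T$ give the columns $(2,-17,-3)^T$ and $(-2,12,0)^T$, whose sum is nonpositive. Since $M$ is a P-matrix, $c(M)=2$.

**Example 2.** The construction for $C_6$, with a circulation of value two, gives

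$$M=\begin{pmatrix}
1&0&0&0&0&-2\\
-2&1&2&0&0&0\\
0&-2&1&0&0&0\\
0&0&-2&1&2&0\\
0&0&0&-2&1&0\\
2&0&0&0&-2&1
\end{pmatrix}.$$

The vectors $(1,1,1,1,0,0)^T$, $(0,0,1,1,1,1)^T$ and $(1,1,0,0,1,1)^T$ give the columns

$$(1,1,-1,-1,0,0)^T,\qquad(0,0,1,1,-1,-1)^T,\qquad(-1,-1,0,0,1,1)^T.$$

These add to zero. By Lemma 2, no two test vectors suffice. Thus allowing two corner entries in a tridiagonal matrix raises the worst case from one column to three.

**Summary.** If $G$ has $n$ vertices and connectivity $\kappa$, then

$$\min\{\kappa,\tau(n)\}\le c(G)\le\min\{\operatorname{gd}(G),\tau(n)\}.$$

Together with the forest case, Theorems 1 and 6 determine $c(G)$ for all graphs with at most nine vertices and for all graphs of treewidth at most two. We do not have a formula for arbitrary graphs, or a classification of directed zero patterns. For Hu's eigenvector rule, our results give lower bounds only, since that rule may use more than $c(M)$ columns.
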